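# The Worst-Case Gain of Data-Oriented over Fixed-Size Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-oriented microaggregation allows groups of any size from k upward, whereas classical microaggregation uses groups of size k. We ask by how much this freedom can lower the optimal information loss L = SSE/SST of n records with p variables. When k divides n, the largest possible gain is 1/3 for even k and 3(k²−1)/(9k²−1) for odd k. For k = 3, it is attained by an idealized form of the nine-record example that Domingo-Ferrer and Mateo-Sanz used to motivate variable sizes. As n/k tends to infinity through the integers, the largest gain approaches an explicit constant β_k if p ≤ 14 ln(n/k). It approaches a constant γ_k, computed by Euclid's algorithm, if p/ln(n/k) tends to infinity. For k = 3, these constants are 1/6 and 8/45, and the transition between them is governed by optimal spherical codes. In particular, when n/k is large enough, the best fixed-size partition retains more than four fifths of the variability retained by the best variable-size partition.

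**Index Terms**—Statistical disclosure control, microaggregation, information loss, Euclidean algorithm, spherical codes.

## 1 INTRODUCTION

A data protector who microaggregates a file divides its records into groups of at least k and publishes the group averages. Two policies on group size are in use:

*Fixed size:* All groups have k records, apart from one larger group if k does not divide the number of records [3].

*Data-oriented:* Sizes may vary, so that natural aggregates need not be broken up [6], [13].

Domingo-Ferrer and Mateo-Sanz [6] argue for the second policy with a picture of nine records that form two aggregates, of five and four. Yet in their multivariate experiments, a fixed-size heuristic does slightly better than the data-oriented one. A comparison of heuristics cannot separate the effect of the policy from the quality of the search. We therefore compare the two optima. *How much can variable sizes gain, and is any data set more favorable to them than those nine records?*

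Later work has concentrated on computing good partitions. The univariate problem is polynomial [8], and takes linear time on sorted data [14]. The multivariate problem is NP-hard [11]. It has data-oriented heuristics [5] and approximation algorithms with ratios O(k³) [7] and O(k²) [9]. None of these results bounds the distance between the two optima. The closest argument we know is that of Boedihardjo, Strohmer, and Vershynin [2], who equalize a partition by cutting each block into equal pieces and pooling the remainders. This costs little when the blocks are large. Here the remainders can make up almost half of the file, and the problem lies in how to pack them. We know of no earlier sharp bound on the gain, even for one variable.

Section 2 reduces the question to a packing problem. Section 3 finds the largest gain over files of all sizes. Section 4 treats large files, where the answer depends on the number of variables. Conclusions and open points are in Section 5. The proofs are in Appendix A, and Appendix B describes the Euclidean arrays that they use.

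## 2 REGROUPING CONCEPTS

Consider n records in $\mathbb R^p$, not all equal, and an integer k ≥ 2. As in [6], a *k-partition* has groups of size at least k. Its within-groups and between-groups sums of squares satisfy SSE + SSA = SST, and its information loss is L = SSE/SST. Thus SSA is the variability that survives in the published file. Splitting a group never increases SSE, so some optimal k-partition is *minimal*, meaning that all its groups have size less than 2k [6, Proposition 1].

Put N = n/k. **Unless stated otherwise, k divides n.** Let $L_{\rm var}$ be the least loss of a k-partition and $L_{\rm fix}$ the least loss of a fixed-size partition.

**Definition 1.** The *worst-case gain* $\Pi(n,k,p)$ is the supremum of $L_{\rm fix}-L_{\rm var}$ over all sets of n records in $\mathbb R^p$.

**Note 1 (Difference vs. ratio).** The ratio $L_{\rm fix}/L_{\rm var}$ is unbounded, since two tight aggregates can make its denominator vanish. The difference is the share of the total variability that depends on the choice of policy.

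Place the origin at the overall mean, and let P be a minimal k-partition with groups $G_i$ and centroids $c_i$. Group i has *mass* $m_i=|G_i|/k=1+x_i$, where $x_i\in[0,1)$ is its *surplus*. Its *weight* is $m_i\|c_i\|^2$. The total weight is
$$T=\sum_i m_i\|c_i\|^2=SSA(P)/k .$$

**Definition 2.** A *packing* of P is a nonnegative real matrix $(t_{ij})$ with row sums $m_i$ and N columns, called *bins*, each of sum 1. Its *cost* is the sum over the bins j of
$$\min_z\sum_i t_{ij}\|c_i-z\|^2=\sum_{i<i'}t_{ij}t_{i'j}\|c_i-c_{i'}\|^2. \tag{1}$$

A packing may divide records into fractions, but this does no harm.

**Lemma 1.** From a packing of cost at most λT, one transportation problem yields a fixed-size partition Q with $SSA(Q)\ge(1-\lambda)SSA(P)$. In particular, $L(Q)\le L(P)+\lambda$.

**Corollary 1.** Every data set satisfies $1-L_{\rm fix}\ge(1-\Pi(n,k,p))(1-L_{\rm var})$, and no larger factor is valid for all data sets with these parameters.

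Each bound on Π is therefore also a multiplicative bound on the retained variability.

## 3 THE LARGEST POSSIBLE GAIN

### 3.1 Univariate Data

For one variable, the gain can be found exactly.

**Proposition 1.** If k divides n and n ≥ 3k, then
$$\Pi(n,k,1)=\max_{0\le r<k}\ \frac{r(k-r)}{k(k+r)}\cdot\frac{n}{n-k-r}.$$
It is attained by data with two distinct values, one of which occurs k + r times.

### 3.2 Multivariate Data

With several variables, there is no ranking along which to pass the surpluses. The following algorithm resolves them two at a time, in the manner of pivotal sampling [4], and uses the angles between centroids to choose the pairs. An *item* (x, c) is a mixture of groups with mass x and mean c. When an item is divided, its ingredients are divided proportionally.

**Algorithm 1 (Regrouping):**

1. Fill one bin from each group. Each group with $x_i>0$ leaves an item $(x_i,c_i)$.
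2. While items remain, use the first rule that applies.
   - (a) If two items have total mass 1, fill a bin with them.
   - (b) If two items have total mass less than 1, merge them into one item.
   - (c) If there are at least four items, choose two, (x, c) and (y, c′), with $\langle c,c'\rangle\ge-\|c\|\|c'\|/3$ and $\|c\|\ge\|c'\|$. Fill a bin with the first item and mass 1 − x of the second.
   - (d) Otherwise there are three items, of total mass 2. Put two of them in separate bins and fill both bins from the third. Use the cheapest of the three choices.
3. Apply Lemma 1.

Put $h=\lfloor k^2/4\rfloor/k^2$ and $\theta_k=3h/(2+h)$. Thus $\theta_k=1/3$ for even k, and $\theta_k=3(k^2-1)/(9k^2-1)$ for odd k.

**Theorem 1.** If k divides n, Algorithm 1 turns any minimal k-partition P, in polynomial time, into a fixed-size partition Q with $SSA(Q)\ge(1-\theta_k)SSA(P)$. Hence
$$\Pi(n,k,p)\le\theta_k\le 1/3 \quad\text{for all } p.$$
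Moreover, $\Pi(3k,k,p)=\theta_k$ for all p.

**Example 1.** Take k = 3 and shrink each aggregate in Fig. 1 of [6] to a point. Five records now lie at one location and four at another, so $L_{\rm var}=0$ and $L_{\rm fix}=3/10=\theta_3$. No data set whose size is a multiple of 3 gains more from variable sizes, whatever its number of variables.

If k does not divide n, define $L_{\rm fix}$ and Π by allowing one group of size k + (n mod k). The presence of this group changes the constant.

**Proposition 2.** For arbitrary n ≥ k, we have $\Pi(n,k,p)\le(k-1)/(2k-1)$. Equality holds for odd k and n = 3k − 1.

## 4 THE GAIN ON LARGE FILES

### 4.1 Two Constants

The extremal files above are very small. To describe large ones, run Euclid's algorithm on $r_0=k$ and $r_1=r$, so that $r_{j+2}=r_j \bmod r_{j+1}$, until a zero appears. Define
$$\beta_k=\max_{0\le r<k}\frac{r_0r_1(r_0-r_1)}{k^2(k+r)},\qquad 
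\gamma_k=\max_{0\le r<k}\frac{\sum_{j\ge0} r_jr_{j+1}(r_j-r_{j+1})}{k^2(k+r)} .$$

The constant $\beta_k$ is the limit in Proposition 1. It describes an outlying aggregate whose r surplus records are joined by records from the center of the data.

The further terms in $\gamma_k$ appear when no central records are available. Some surpluses must then be broken up to complete the others. The fragments left over pose a smaller problem of the same kind, and this recursion is Euclid's algorithm.

**Example 2.** Take k = 3 and many equidistant aggregates of five records. Each leaves a surplus pair. Three pairs fill two groups, but only if one pair is broken. The chain 3, 2, 1 gives the limiting loss (6 + 2)/45. The first term alone would give 6/45.

**Proposition 3.** For all k ≥ 2, we have $1/6\le\beta_k\le\gamma_k<0.192$, and $\beta_k<\gamma_k$ unless k is 2 or 4. As k → ∞, $\beta_k\to3-2\sqrt2$ and $\gamma_k\to\gamma$, where 0.191 < γ < 0.192.

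**TABLE 1. Worst-Case Gain When k Divides n**

| k | 2 | 3 | 4 | 5 | 6 | k → ∞ |
|---|---|---|---|---|---|---|
| Any file, $\theta_k$ | 1/3 | 3/10 | 1/3 | 9/28 | 1/3 | 1/3 |
| Large file, few variables, $\beta_k$ | 1/6 | 1/6 | 1/6 | 6/35 | 1/6 | 0.171… |
| Large file, many variables, $\gamma_k$ | 1/6 | 8/45 | 1/6 | 19/100 | 8/45 | 0.191… |

### 4.2 The Role of the Number of Variables

A general file has aggregates of different sizes in arbitrary positions. The next theorem shows that, asymptotically, none gains more than the two kinds of file just described. It also shows how many variables the second kind requires.

**Theorem 2.** For every ε > 0 there is an $N_0$, depending only on ε, with the following property. If k divides n, $N\ge N_0$, and $q=N^{-2/p}$, then
$$\max\{\beta_k,\ (1-\sqrt{1-q}\,)\gamma_k\}-\varepsilon\ \le\ \Pi(n,k,p)\ \le\ \max\{\beta_k,\ q\gamma_k\}+\varepsilon .$$
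The upper bound also holds when k does not divide n.

**Corollary 2.** Let N → ∞ through the integers, with k and p allowed to vary.

1. If p ≤ 14 ln N, then $\Pi(n,k,p)-\beta_k\to0$.
2. If p/ln N → ∞, then $\Pi(n,k,p)-\gamma_k\to0$.
3. If k is fixed, k ∉ {2, 4}, and p = O(ln N), then $\limsup\Pi(n,k,p)<\gamma_k$.

### 4.3 Groups of Three

When p is a large multiple of ln N, the bounds in Theorem 2 differ. For k = 3, the usual value in official statistics [6], we can identify the quantity that decides the gain. Let τ(M, p) be the least τ for which $\mathbb R^p$ contains M unit vectors with all pairwise inner products at most τ. Determining τ(M, p) is the classical spherical code problem.

**Theorem 3.** Let n = 3N and $M=\lceil N/\ln^2N\rceil$. As N → ∞, uniformly in p,
$$\max\Big\{\frac16,\frac{8}{45}\big(1-\tau(N,p)\big)\Big\}-o(1)\le\Pi(n,3,p)\le\max\Big\{\frac16,\frac{8}{45}\big(1-\tau(M,p)\big)\Big\}+o(1).$$

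When p is proportional to ln N, the codes on the two sides have the same asymptotic rate (ln N)/p.

## 5 CONCLUSIONS AND FUTURE RESEARCH

When k divides n, variable group sizes can save at most one third of the total variability. For k = 3, the motivating example of [6] already shows the largest saving. When n/k is large, the saving is below one fifth, and its exact limit has been found both for few variables and for many.

These are worst-case statements, and a particular file may gain much less. Two points remain open. We have not optimized the threshold $N_0$, so the speed of convergence in the multivariate case is unknown. Also, for p of order ln N but above 14 ln N, we have only bounds. Theorem 3 shows that, for k = 3, an explicit limit throughout this range would require the optimal rates of spherical codes over a range of angles.

## APPENDIX A

We use the continuous function ψ on [0, 1] constructed in Appendix B. It satisfies ψ(0) = ψ(1) = 0 and
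$$\psi(x)=x(1-x)+x^3\psi(\{1/x\})\qquad(0<x\le1), \tag{2}$$
where {·} is the fractional part. Iterating (2) gives $k^3\psi(r/k)=\sum_j r_jr_{j+1}(r_j-r_{j+1})$. Hence $\beta_k$ and $\gamma_k$ are the maxima of x(1−x)/(1+x) and ψ(x)/(1+x), respectively, over the points x = r/k.

**Proof (Lemma 1).** Let $z_j$ be the mean of bin j. Send the fraction $t_{ij}/m_i$ of each record $v\in G_i$ to bin j, at unit price $\|v-z_j\|^2$. Each bin receives a total of k records. The total price is
$$SSE(P)+k\sum_{i,j}t_{ij}\|c_i-z_j\|^2\le SSE(P)+\lambda\,SSA(P).$$
This transportation problem has an integral optimum, which defines Q. Replacing the $z_j$ by the centroids of Q cannot raise the price. ∎

**Proof (Corollary 1).** Let P be optimal and minimal; we may assume T > 0. Replace every record by its centroid. The new data have $L_{\rm var}=0$ and SST = kT, so they have a fixed-size partition with SSE ≤ ΠkT. Its table of intersections with P, divided by k, is a packing of cost at most ΠT. Now apply Lemma 1. Conversely, a valid factor 1 − λ implies Π ≤ λ. ∎

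**Proof (Proposition 1).** Lay the groups of a minimal partition along [0, N] in order of their centroids, group i occupying length $m_i$. Use the unit intervals as bins. The centroids form a step function with jumps $d_l\ge0$ at positions $s_l\in[1,N-1]$. These positions are at least 1 apart, so each bin has at most one in its interior. The cost is therefore $\sum_l\{s_l\}(1-\{s_l\})d_l^2$, while
$$T=\sum_{l,l'}d_ld_{l'}\frac{\min(s_l,s_{l'})\,(N-\max(s_l,s_{l'}))}{N}\ge\sum_l d_l^2\,\frac{s_l(N-s_l)}{N}.$$
So the cost is at most T times the maximum of $N\{s\}(1-\{s\})/(s(N-s))$ over the multiples s of 1/k in [1, N−1]. By symmetry we may take s ≤ N/2. Replacing s by 1 + {s} then does not decrease the expression. This proves the upper bound.

Now let x = r/k, and take k + r ones and n − k − r zeros. Then $L_{\rm var}=0$ and SST/k = (1+x)(N−1−x)/N. If $t_j$ is the proportion of ones in the jth fixed-size group, then $SSE/k=\sum_jt_j(1-t_j)$. This concave function equals x(1−x) at every vertex of the polytope $\{t\in[0,1]^N:\sum t_j=1+x\}$. It is therefore at least x(1−x). ∎

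**Lemma 2.** Let x, y > 0, s = x + y, and μ = (xc + yc′)/s. If 0 < θ < 1 and (1−θ)s ≤ 2θ, then
$$\frac{xy}{s}\|c-c'\|^2+\theta(1+s)\|\mu\|^2\le\theta\big((1+x)\|c\|^2+(1+y)\|c'\|^2\big).$$

**Proof.** Put $D=(xy/s)\|c-c'\|^2$ and ν = (yc + xc′)/s. Then
$$x\|c\|^2+y\|c'\|^2=s\|\mu\|^2+D,\qquad \|c\|^2+\|c'\|^2=\|\mu\|^2+\|\nu\|^2+2D/s .$$
Add these identities, multiply by θ, and use θ(1 + 2/s) ≥ 1. ∎

**Proof (Theorem 1).** Write θ = $\theta_k$. Throughout Step 2, the item masses are multiples of 1/k in (0, 1), and their sum is an integer. Every such mass x satisfies x(1−x) ≤ h.

We first check that some rule always applies. Among four nonzero vectors, two have cosine at least −1/3, because the sum of their normalizations has nonnegative squared length. A zero vector satisfies the condition in (c) trivially. If (a)–(c) do not apply, there are at most three items and any two have total mass strictly between 1 and 2. Integrality then forces three items of total mass 2. Each rule reduces the number of items, so the running time is polynomial.

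Give an item (x, c) the budget $\theta(1+x)\|c\|^2$. The initial total budget is at most θT. We show that each rule costs no more than the decrease in the total budget.

*Rule (a).* The cost is $xy\|c-c'\|^2$. The budget released is at least
$$\theta\,\frac{(1+x)(1+y)}{3}\|c-c'\|^2=\theta\,\frac{2+xy}{3}\|c-c'\|^2 .$$
This suffices because xy ≤ h.

*Rule (b).* Let s = x + y. Restoring the two ingredients in any later packing leaves the bin means unchanged and adds $(xy/s)\|c-c'\|^2$ to the cost. Lemma 2 pays for this if s ≤ 2θ/(1−θ) = 3h/(1−h). That bound is 1 for even k, and it is 3(k²−1)/(3k²+1) ≥ 1 − 1/k for odd k. It holds because s ≤ 1 − 1/k.

*Rule (c).* The angle condition gives $\|c-c'\|^2\le\frac43(\|c\|^2+\|c'\|^2)$. So the cost is at most $\frac43h(\|c\|^2+\|c'\|^2)$. The budget released is
$$\theta\big((1+x)\|c\|^2+(1-x)\|c'\|^2\big)\ge\theta(\|c\|^2+\|c'\|^2),$$
and 4h/3 ≤ θ because h ≤ 1/4.

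*Rule (d).* Call the items $(x_i,c_i)$ for i = 1, 2, 3. Put $a_i=x_i(1-x_i)$, $A=\sum a_i$, $x=\min x_i$, and $z=(c_1+c_2+c_3)/3$. Dividing item j costs $\sum_ia_i\|c_i-c_j\|^2$. The average over j is
$$\sum_i(a_i+A/3)\|c_i-z\|^2\le F\sum_i\|c_i\|^2,\qquad F=\max_i a_i+A/3 .$$
It remains to show F ≤ θ(1+x). Note that $A=2-\sum x_i^2\le2x-\frac32x^2\le\frac23$.

- For k = 2, rule (d) is never reached.
- For k = 3, all three masses are 2/3, and F = 4/9 < 1/2 = θ(1+x).
- For k ≥ 4, we have θ ≥ 9/28 > 0.32. If x ≥ 1/2, then F ≤ 17/36 < 0.48 < θ(1+x). If x < 1/2, the other masses exceed 1 − x, so $\max a_i=x(1-x)$. Then $F\le\frac53x-\frac32x^2<0.32(1+x)$, since the difference of the last two expressions has negative discriminant.

The packing thus costs at most θT, and Lemma 1 applies. Proposition 1 with n = 3k gives the matching lower bound. ∎

**Proof (Proposition 2).** By Theorem 1 we may assume σ = {N} > 0, so that σ ≤ 1 − 1/k. A packing now has ⌊N⌋ bins, one of capacity 1 + σ. Costs are given by the left side of (1), and Lemma 1 holds with the same proof.

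If $\sum x_i\ge1+\sigma$, fill one unit bin from each group and put the surpluses in the other bins arbitrarily. Taking z = 0 in those bins bounds the cost by $\sum x_i\|c_i\|^2\le T(k-1)/(2k-1)$.

Otherwise $\sum x_i=\sigma$. Let μ be the mean of all the surplus and $V=\sum x_i\|c_i-\mu\|^2$. Merging the surpluses one by one and using Lemma 2 with θ = σ/(2+σ) gives V ≤ σT/(2+σ). Choose j with $\|c_j-\mu\|^2\le V/\sigma$. Put all the surplus in the large bin, together with unit mass from group j. The cost is
$$V+\frac{\sigma}{1+\sigma}\|c_j-\mu\|^2\le\frac{2+\sigma}{1+\sigma}V\le\frac{\sigma}{1+\sigma}T\le\frac{k-1}{2k-1}T .$$

For odd k and n = 3k − 1, put half the records at 1 and half at −1, so that $L_{\rm var}=0$ and SST = n. The two fixed-size groups have opposite sums, of absolute value at most k. Hence SSA ≤ k + k²/(2k−1), which gives L ≥ (k−1)/(2k−1). ∎

**Proof (Proposition 3).** The function x(1−x)/(1+x) has maximum $3-2\sqrt2$. It equals 1/6 at 1/3 and 1/2, and exceeds 1/6 exactly between them. Taking r = ⌊k/2⌋ gives $\beta_k\ge1/6$. For k = 5 and k ≥ 7, some r/k lies strictly between 1/3 and 1/2, so the maximizing x does too. Then 1/x is not an integer, and ψ(x) > x(1−x). The cases k = 2, 3, 4, 6 are computed directly in Table 1.

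By continuity the two limits exist, and $\gamma_k\le\gamma=\max_{[0,1]}\psi(x)/(1+x)$. The chain 18, 11, 7, 4, 3, 1 gives γ ≥ 1796/9396 > 0.191. For the upper bound, let x attain γ, and substitute ψ(y) ≤ γ(1+y) into (2).

If x ≤ 1/2, then 1 + {1/x} ≤ 1/x − 1. This gives γ ≤ a/(a + 1 + x³), where a = x(1−x). The right side is at most 0.2356/1.2356 for x ≤ 0.38, and at most 0.25/1.3048 for x ≥ 0.38. Both values are below 0.192.

If x > 1/2, put y = 1/x − 1. Then ψ(y) ≤ y(1−y) + γy², and (2) gives γ ≤ 2x²(1−x)/(1 + 2x² − x³). This is below 0.192 because
$$1.616x^2-1.808x^3\le\frac{4(1.616)^3}{27(1.808)^2}<0.192 .\qquad∎$$

The upper bounds in Theorems 2 and 3 rest on the next two lemmas. The first packs a batch of similar surpluses. The second deals with the few groups that find no batch.

**Lemma 3.** Suppose K ≥ 2 groups each contribute mass y ∈ [0, 1), and Ky is an integer. For any point z, these masses can fill Ky bins at cost at most $\frac{K}{K-1}\psi(y)\sum_i\|c_i-z\|^2$.

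**Proof.** We may assume y > 0. Take the array of Lemma 5 in Appendix B, and assign the groups to its rows in uniformly random order. Over all bins, the coefficients $t_{ij}t_{i'j}$ in (1) sum to $\frac12\sum t_{ij}(1-t_{ij})=K\psi(y)/2$. The expected squared distance between the centroids of two distinct rows is $\frac{2}{K-1}\sum_i\|c_i-\bar c\|^2$, where $\bar c$ is the average of the K centroids. Replacing $\bar c$ by z does not decrease this sum. Some order costs no more than the expectation. ∎

**Lemma 4.** Let ε > 0, and let U ≤ N/2 be an integer. Call the U groups with smallest $\|c_i\|$ the *reserve*. Divide the other groups into *batched* and *unbatched* ones, with at most U − 2 unbatched, of total weight T′. Suppose masses $y_i\in[x_i-\varepsilon,x_i]$ from the batched groups exactly fill some unit bins at total cost B. Then there is a packing of cost at most
$$B+\beta_kT'+\big(\varepsilon+4(1+1/\varepsilon)U/N\big)T .$$
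This also holds when N is not an integer.

**Proof.** There are more than N/2 groups, all of mass in [1, 2). So the reserve has mass at least U and weight at most 4UT/N. If there is a large bin, fill it from the reserve. Fill one unit bin, at no cost, from each group outside the reserve.

For each unbatched group, put its surplus (x, c) in a new bin and fill that bin with reserve masses $t_f$. Taking z = xc, the cost of the bin is at most
$$x(1-x)^2\|c\|^2+(1+\varepsilon)(1-x)x^2\|c\|^2+(1+1/\varepsilon)\sum_ft_f\|c_f\|^2 .$$
The first two terms total at most $(x(1-x)+\varepsilon)\|c\|^2\le(\beta_k+\varepsilon)(1+x)\|c\|^2$.

The residues $x_i-y_i$ and the unused reserve have integer total mass. Pack them arbitrarily. In these bins and in the large bin, take z = 0. Each residue then costs at most $\varepsilon\|c_i\|^2$. Over all bins, the reserve is charged at most 1 + 1/ε times its weight. Adding the terms gives the bound. ∎

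**Proof (Theorem 2).** *Upper bound.* Fix ε < 1/2. Take an optimal minimal partition. We may assume T > 0 and scale the data so that T = N. Then $\|c_i\|^2\le N$ for all i. Put $R_j^2=\varepsilon(1+\varepsilon)^j$ for $0\le j\le J=\lceil\log_{1+\varepsilon}(N/\varepsilon)\rceil$.

We first construct a set Z of $O_\varepsilon(N^{1-\varepsilon}\ln^{7/2}N)$ points such that each $c_i$ has a point $z_i\in Z$ with
$$\|c_i-z_i\|^2\le(q+2\varepsilon)\|c_i\|^2+\varepsilon. \tag{3}$$
If q ≥ 1 − ε, take Z = {0}. Otherwise $p\le(2/\varepsilon)\ln N$, and we use Rogers' covering theorem [12]: for an absolute constant $C_0$ and all R > 1, a ball of radius R in $\mathbb R^p$ can be covered by at most $C_0p^{5/2}R^p$ unit balls. (Rogers treats p ≥ 9. For smaller p, the volume bound $(1+2R)^p$ suffices.)

For 1 ≤ j ≤ J, cover the ball of radius $R_j$ about the origin by balls of squared radius $q^{1-\varepsilon}R_j^2$. This needs at most $C_0p^{5/2}N^{1-\varepsilon}$ balls. Let Z consist of all their centers and the origin. The origin gives (3) when $\|c_i\|\le R_0$. If $R_{j-1}<\|c_i\|\le R_j$, the inequality $q^{1-\varepsilon}\le q+\varepsilon<1$ gives a center within squared distance $(q+\varepsilon)(1+\varepsilon)\|c_i\|^2\le(q+2\varepsilon)\|c_i\|^2$. This proves (3).

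By uniform continuity, choose an integer K ≥ 1/ε, depending only on ε, such that
$$\frac{K}{K-1}\psi(y)\le\psi(x)+\varepsilon\quad\text{whenever }|x-y|\le1/K. \tag{4}$$
Set aside a reserve of $U=K^2|Z|=o(N)$ groups. Give each other group the *type* $(y_i,z_i)$, where $y_i=\lfloor Kx_i\rfloor/K$. Form as many batches as possible of K groups of equal type. At most (K−1)K|Z| ≤ U − 2 groups stay unbatched.

Let T″ be the weight of the batched groups. We have $\psi(x_i)\le\gamma_km_i$ and $\sum_im_i=N=T$. So Lemma 3, (3), and (4) give
$$B\le\sum_{i\text{ batched}}(\gamma_k+\varepsilon)\,m_i\big((q+2\varepsilon)\|c_i\|^2+\varepsilon\big)\le q\gamma_kT''+4\varepsilon T .$$
By Lemma 4, some packing costs at most $(\max\{\beta_k,q\gamma_k\}+5\varepsilon+o(1))T$. The o(1) term is uniform in k and p, and N need not be an integer. Apply Lemma 1 and rescale ε.

*Lower bound.* Proposition 1 gives $\Pi\ge\beta_k$. We next prove
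$$\Pi(n,k,p)\ge(1-\tau(N,p))(\gamma_k-4/N). \tag{5}$$
Let r attain $\gamma_k$, and put m = 1 + r/k. Take ⌊N/m⌋ unit vectors with pairwise inner products at most τ = τ(N, p). Place k + r records at each, and add the remaining records to the last vector, whose mass is then less than 4. These data have $L_{\rm var}=0$ and SST ≤ n.

Given a fixed-size partition, let $kt_{ij}$ count the records at vector i in group j, and put $S=\sum t_{ij}(1-t_{ij})$. By (1), SSE ≥ k(1−τ)S.

To bound S, form a block-diagonal matrix from k + r copies of t. Its total mass is kNm, so the copies of the last row together have mass an integer multiple of m. Replace them by identical rows of sum m with the same column totals. This raises $\sum t(1-t)$ by at most the mass replaced, which is less than 4(k+r). The new matrix has kN rows of sum m. Lemma 5 gives (k+r)(S+4) ≥ kNψ(r/k), that is, $S\ge N\gamma_k-4$. This proves (5).

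Finally, put $\rho=\sqrt{1-q}$. If ρ² > 1/2, then $(1-\rho)\gamma_k<\beta_k$ and nothing remains to be shown. Otherwise we use the standard greedy code [15] with the cap estimate of [1]. For unit vectors u, v with ⟨u, v⟩ ≥ ρ, and for 0 ≤ s ≤ 1,
$$\|sv-\rho u\|^2\le s^2-2s\rho^2+\rho^2\le\max\{\rho^2,1-\rho^2\}=q .$$
So the cone over the cap {v : ⟨u, v⟩ ≥ ρ} lies in a ball of radius $\sqrt q$, and the cap has normalized measure at most $q^{p/2}=1/N$. Take a maximal set of unit vectors with pairwise inner products at most ρ. Its caps cover the sphere, so it has at least N elements. Hence τ(N, p) ≤ ρ, and (5) completes the proof. ∎

**Proof (Corollary 2).** In case 1, $q\gamma_k<0.192\,e^{-1/7}<1/6\le\beta_k$. In case 2, q → 1. In case 3, q is bounded away from 1, and $\beta_k<\gamma_k$. Apply Theorem 2 in each case. ∎

**Proof (Theorem 3).** The lower bound follows from Proposition 1 and (5). For the upper bound, keep ε, the normalization T = N, and the numbers $R_j$, J, and K from the proof of Theorem 2, with K a multiple of 3. Put τ = τ(M, p), and set aside a reserve of U = 3K + 2MJ = o(N) groups.

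Form batches of K within each of three classes: surplus 0, surplus 1/3, and surplus 2/3 with $\|c_i\|\le R_0$. Apply Lemma 3 and (4) with $y=x_i$ and z = 0. Since ψ(1/3) = 2/9, a group in the first two classes is charged at most 1/6 + ε times its weight. A group in the third class is charged at most ε, for a total of at most εT.

Every other group outside the reserve has surplus 2/3 and lies in a shell $R_{j-1}<\|c_i\|\le R_j$. Join two groups in the same shell if their centroids have cosine at least τ. By the definition of τ, any M groups in a shell include a joined pair. A graph on 2M vertices with maximum degree at most 1 has an independent set of size M. Hence any 2M groups in a shell include one that is joined to two others.

Batch these three groups, dividing the surplus of the first between the bins of the other two. For each joined pair,
$$\|c-c'\|^2\le(\|c\|-\|c'\|)^2+2(1-\tau)\|c\|\|c'\|\le\big(2(1-\tau)+5\varepsilon\big)R_{j-1}^2 .$$
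Each of the two bins costs at most 2/9 of this amount, and the three groups have weight at least $5R_{j-1}^2$. The batch therefore costs at most $\frac8{45}(1-\tau)+\varepsilon$ times its weight.

Repeat until each shell has fewer than 2M unbatched groups. At most U − 2 groups are then unbatched in all. Lemmas 4 and 1 give the stated upper bound with error O(ε) + o(1), uniformly in p. Since ε is arbitrary, the theorem follows. ∎

## APPENDIX B: EUCLIDEAN ARRAYS

The right side of (2) defines a map from the continuous functions on [0, 1] that vanish at both ends to the same space. Since x{1/x} ≤ 1/2, the square of this map contracts the supremum norm by a factor of at most 1/8. The map therefore has a unique fixed point, which is ψ.

An array with constant row sums and constant column sums can be built greedily. Give each row as many whole columns as it can hold, transpose what remains, and repeat. This Euclidean construction is known; Loukaki [10] uses it to obtain arrays with smallest support. We claim no novelty for the extremal property below, and prove it for completeness.

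**Lemma 5.** Let m > 0 be rational, and let g and gm be positive integers. Among nonnegative matrices with g rows of sum m and gm columns of sum 1, the minimum of $\sum t_{ij}(1-t_{ij})$ is gψ({m}).

**Proof.** The task is to maximize $\sum t_{ij}^2$. Choose a maximizer with as many entries equal to 1 as possible. Suppose row i has fewer than ⌊m⌋ of them. Its other entries then sum to at least 1. Let $a=t_{ij}<1$ be the largest of these.

Raise $t_{ij}$ to 1 by taking amounts $e_l$, of total 1 − a, from the other entries of row i that are less than 1. For each i′ ≠ i, add $t_{i'j}e_l/(1-a)$ to entry (i′, l), and then set entry (i′, j) to zero. All row and column sums are preserved, and no entry equal to 1 is changed.

The sum of squares gains 1 − a² at (i, j). It loses at most 2a(1−a) in the rest of row i, and at most (1−a)² in the rest of column j. No other entry decreases. The net change is nonnegative and there is a new entry equal to 1, which contradicts the choice of the matrix.

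So every row has ⌊m⌋ entries equal to 1. Deleting their columns leaves the same problem with row sum x = {m}. If x = 0, the minimum is 0. Otherwise, transpose and divide by x. This gives a matrix t′ with gx rows of sum 1/x and columns of sum 1, and
$$\sum t(1-t)=gx(1-x)+x^2\sum t'(1-t').$$
The correspondence is reversible, and 1/x has a smaller denominator than m. By induction on the denominator, the minimum is gx(1−x) + gx³ψ({1/x}) = gψ(x). ∎
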